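# No Linear Time-invariant Scheme of Exact Mini-batch Block-coordinate Sweeps Converges on All Smooth Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact block coordinate descent splits a learning problem by features, and consensus ADMM splits it by mini-batches of data. Each converges on every smooth strongly convex problem without knowing a Lipschitz constant. The Batch Block Optimization Framework of Chauhan, Dahiya and Sharma splits in both directions, with the aim of keeping the advantages of both for any solver. This paper shows that fixed linear corrections cannot preserve that guarantee.

The schemes considered visit the mini-batches in a fixed periodic order. They access the losses only through exact block sweeps, with a fixed block pattern and a fixed proximal weight for each mini-batch. Starting points and correction terms are formed from earlier results with constant coefficients. Any finite memory and any finite number of sweeps per epoch are allowed. With at least two mini-batches and two blocks, every such scheme either fails on isotropic quadratics or has a non-convergent periodic orbit on some smooth strongly convex problem. The same construction makes two-block ADMM with a smooth, strongly convex, coupled objective cycle for every fixed penalty and dual step.

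On the positive side, one adaptively chosen step size restores linear convergence in every mini-batch order, for every solver that certifies a fixed fraction of the possible decrease.

**Keywords:** Block coordinate descent, mini-batch methods, variance reduction, operator splitting, ADMM, impossibility theorem.

## 1. Introduction

A training set with many data points and many features can be cut into $m$ mini-batches and $s$ blocks of features. With $f_i$ the average loss on mini-batch $i$, regularized empirical risk minimization reads

$$\min_{w\in\mathbb R^p} F(w),\qquad F(w)=\frac1m\sum_{i=1}^m f_i(w)+\frac C2\|w\|^2 .\tag{1}$$

Throughout, $C>0$ is known, each $f_i$ is convex with a Lipschitz gradient, and $w^*$ is the minimizer. The Lipschitz constants are not known.

### 1.1. Motivation

Either cut, taken alone, needs no knowledge of these constants. For $m=1$, exact cyclic minimization over the blocks converges (Tseng, 2001). For $s=1$, exact minimization over one mini-batch at a time converges once a proximal term and a linear correction are added. This is consensus ADMM, and every positive penalty works (Eckstein and Bertsekas, 1992).

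The Batch Block Optimization Framework (BBOF) of Chauhan et al. (2017) makes both cuts. It loads a mini-batch, passes over the blocks, and hands each reduced problem to a solver of the user's choice. Those authors study gradient steps as the solver.

With the exact solver, the uncorrected framework can diverge even when all mini-batches have the same minimizer. Take the blocks $v$ and $(x_1,x_2)$. Let the first regularized loss be

$$\tfrac12\left[(v-x_1)^2+x_1^2+(x_2-8x_1)^2\right],$$

and obtain the second by exchanging $x_1$ and $x_2$. An epoch sends $(x_1,x_2)$ to $(16x_1,2x_1)$ or to $(2x_2,16x_2)$, depending on the order. From $(1,1)$, every sequence of orders diverges.

It is natural to try control variates, multipliers, damping, momentum or extra sweeps. The question of this paper is whether some fixed combination of these devices converges on all problems (1).

### 1.2. Linear Batch Block Schemes

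Fix weights $\rho_1,\dots,\rho_m>0$ and a *pattern*, which is a finite list of blocks containing every block at least once. A *visit* to mini-batch $i$ takes a *start* $w$ and a *tilt* $t$. It sets $u=w$ and, for each block of the pattern in turn, minimizes

$$f_i(u)+\frac{\rho_i}{2}\|u\|^2-\langle t,u\rangle\tag{2}$$

exactly over that block. The final point $V_i(w,t)$ is the *answer*. The tilt can carry both a proximal center and a variance-reducing correction.

A *linear scheme* has a memory $z$ consisting of finitely many vectors in $\mathbb R^p$, and a list $i(1),\dots,i(K)$ of mini-batches in which repetitions are allowed. Epoch $k$ computes

$$
\begin{aligned}
&w^k=A_wz^k+B_wu^k,\qquad t^k=A_tz^k+B_tu^k,\qquad z^{k+1}=Az^k+Bu^k,\\
&u^k_c=V_{i(c)}(w^k_c,t^k_c),\qquad c=1,\dots,K .
\end{aligned}\tag{3}
$$

The six real matrices act on lists of vectors. The matrices $B_w$ and $B_t$ are strictly lower triangular, so a visit uses only earlier answers. The design may depend on $m$, $s$ and $C$, but not on the losses or the block sizes. The scheme *converges* on a problem if, from every initial memory, all starts and answers tend to $w^*$.

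The class includes the following methods, with a visit as the local solver:

i) BBOF with a fixed mini-batch order, where $\rho_i=C$, $t=0$, and each start is the preceding answer.

ii) Point-SAGA (Defazio, 2016) with a fixed order, whose table stores the vectors $t-\rho_iu$.

iii) Consensus ADMM with warm-started local copies and any fixed dual step, relaxation or momentum.

iv) Local methods whose control variates are formed from differences of iterates.

Separate gradient evaluations are not part of the model. In the corrections of SVRG and SAAG-II they already impose a step-size restriction when $s=1$. For $f_1=hw^2/2$ and $f_2=0$, visited in this order, an epoch multiplies the snapshot by $-h/(2\rho_2)+O(1)$ as $h\to\infty$.

### 1.3. Brief Literature Review

Variance-reduced methods that sample both data and coordinates converge with step sizes derived from smoothness constants (Zhao et al., 2014; Yu et al., 2015; Shen et al., 2016). The two-way splitting of Parikh and Boyd (2014), recently analyzed by Wu (2026), uses projections onto the graphs of data submatrices. It therefore needs a linear model, and its subproblem differs from (2).

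The closest impossibility results are those of Ryu (2020) and Malitsky and Tam (2023). They bound the memory needed by unconditionally convergent splittings that evaluate each full resolvent once per iteration. In their setting, enough memory makes convergence possible. Here no finite memory and no finite number of visits is enough.

For individual methods, Chen et al. (2016) showed that three-block ADMM can diverge. Hong et al. (2020) treated coupled objectives with sufficiently small or diminishing dual steps, and noted that convergence of ordinary ADMM was open even for two coupled blocks. Chen et al. (2019) proved convergence for two blocks with quadratic coupling. For quadratics, a symmetric Gauss–Seidel sweep is an exact proximal step in a fixed metric (Li et al., 2019). I know of no earlier two-block counterexample with a smooth, strongly convex coupled objective.

The proofs borrow several ideas:

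- Algorithms are treated as linear systems in feedback, as in Lessard et al. (2016).
- The separation of a cone of quadratic inequalities comes from robust control (Megretski and Treil, 1993; Kharitenko and Scherer, 2024).
- Cycles on roots of unity, realized by convex interpolation and smoothing, were used against the heavy-ball method by Goujaud et al. (2023), building on Taylor et al. (2017).

### 1.4. Contributions

- For $m,s\ge2$, no linear scheme (3) converges on all problems (1). This is Theorem 1, the main result.
- Exact alternating minimization on a suitable smooth convex function is shown to reproduce prescribed cycles of descent steps (Lemma 4). One consequence is that two-block ADMM with a coupled objective can cycle (Corollary 2). Section 4 gives an example in four variables.
- An adjusted form of BBOF with one adaptive step size converges linearly, in every order, for every solver satisfying the progress condition (4). This is Theorem 3.

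## 2. Adjusted Batch Block Method

The following method leaves the class (3) only through the choice of its dual step. Put $\varphi_i=f_i+\frac C2\|\cdot\|^2$. A solver has *quality* $\theta\in(0,1]$ if, given $Q=\varphi_i-\langle\lambda,\cdot\rangle$ and a start $w$, it returns a point $u$ and a number $\delta$ with

$$\theta\,\big(Q(w)-\min Q\big)\le\delta\le Q(w)-Q(u).\tag{4}$$

Suppose each $\nabla\varphi_i$ is $L$-Lipschitz, and let $\kappa=L/C$. One exact cyclic sweep that reports $\delta=\frac C2\|u-w\|^2$ has quality $1/(s\kappa^2)$, as shown in Appendix B. So the method can be run with exactly the information available to a linear scheme.

**Algorithm 1** Adjusted BBOF

**Inputs:** $C$ and a solver. **Initialize:** $u_i$ arbitrary, $\lambda_i=0$, $N=2$, $E=0$.

For $k=1,2,\dots$:

1. For each mini-batch $i$, in any order, run the solver on $\varphi_i-\langle\lambda_i,\cdot\rangle$ from $u_i$. Store the new $u_i$ and the report $\delta_i$.
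2. Set $r_i=u_i-\frac1m\sum_ju_j$ and $R=\sum_i\big(\delta_i+\frac C4\|r_i\|^2\big)$.
3. If $R>E$, set $N\leftarrow2N$ and then $E\leftarrow N^2R$.
4. Set $\lambda_i\leftarrow\lambda_i-\frac CNr_i$ for all $i$, and $E\leftarrow(1-N^{-2})E$.

**Complexity Analysis.** An epoch loads each mini-batch once. Beyond the solver, it takes $O(mp)$ operations and memory. Neither $L$ nor $\theta$ is used.

## 3. Analysis

**Theorem 1** *Let $m\ge2$ and $s\ge2$. Suppose a linear scheme (3) converges on all problems with $f_i(w)=\frac12\|w-q_i\|^2$. Then there are block sizes, strongly convex $C^\infty$ losses $f_i$ with Lipschitz gradients, and an initial memory for which the run is periodic and $u_c^k\ne w_c^k$ at every visit. Consequently, no linear scheme converges on all problems (1).*

The theorem is false for $m=1$ and for $s=1$, by the two methods recalled in Subsection 1.1. It is also false if the losses must be quadratic. With a symmetric Gauss–Seidel pattern, warm-started consensus ADMM is then a semi-proximal ADMM, which converges (Li et al., 2019; Fazel et al., 2013).

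The proof has two parts. The first shows that any linear rule which forces the mini-batches to agree admits a cycle of descent steps. The second shows that exact sweeps can follow such a cycle. For this, the first block stores a small label identifying the visit, and the loss uses the label to direct the second block.

**Corollary 2** *For every $\rho,\tau>0$ there is a strongly convex $C^\infty$ function $f(v,x)$ with a Lipschitz gradient such that two-block ADMM, with penalty $\rho$ and dual step $\tau\rho$, has a non-constant periodic orbit on the problem*

$$\min f(v,x)\quad\text{subject to}\quad\begin{pmatrix}I\\0\end{pmatrix}v+\begin{pmatrix}0\\I\end{pmatrix}x=0 .\tag{5}$$

**Theorem 3** *Suppose each $\nabla\varphi_i$ is $L$-Lipschitz and the solver has quality $\theta$. Let $N_*=\max\{\kappa,4/\theta\}$. For every sequence of mini-batch orders, the iterates of Algorithm 1 at the beginning of epoch $k$ satisfy*

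$$\frac C4\sum_i\|u_i-w^*\|^2\le16N_*^2\,(9N_*^4)^{\log_2N_*}\Big(1-\frac1{4N_*^2}\Big)^{k-1}\Phi_1,$$

*where $\Phi_1=mF(w^*)+\sum_i\big(\varphi_i(u_i)-2\min\varphi_i\big)$ is evaluated at the initial points.*

Thus $O\big(N_*^2(\log(1/\varepsilon)+\log^2N_*)\big)$ epochs bring the left side below $\varepsilon\Phi_1$. This rate is not claimed to be optimal. The proof combines the primal-dual potential of Hong and Luo (2017) with a switching rule of the kind used by Fu and Barmish (1986). Theorem 1 and Corollary 2 are proved in Appendix A, and Theorem 3 in Appendix B.

## 4. Numerical Example

The smallest case of the construction can be checked by hand. Identify $\mathbb R^2$ with $\mathbb C$, and let $\zeta$ be the sixth root of unity with argument $\pi/3$, so that $1+\zeta^2=\zeta$. For $k$ modulo 6, define

$$\xi_k=(\zeta^k/4,\ \zeta^{k-1}),\qquad \ell_k(\xi)=\big\langle(-\zeta^{k-1}/4,\ \zeta^{k-1}),\ \xi-\xi_k\big\rangle,$$

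$$\xi'_k=(\zeta^k/4,\ \zeta^{k}),\qquad \ell'_k(\xi)=\tfrac14+\big\langle(16\zeta^{k},\ -\zeta^{k-1}),\ \xi-\xi'_k\big\rangle .$$

At these twelve points:

- $\ell_k$ equals $0$ at $\xi_k$, is at most $1/8$ at $\xi'_{k-1}$, and is at most $-3/8$ at the others.
- $\ell'_k$ equals $1/4$ at $\xi'_k$ and is at most $-1/4$ at the others.

So each affine function is strictly the largest at its own point. Lemma 3 gives a smooth, strongly convex $f$ with $\nabla f(\xi_k)=\nabla\ell_k$ and $\nabla f(\xi'_k)=\nabla\ell'_k$.

Run ADMM on (5) with $\rho=\tau=1$, from the point $\xi'_{k-1}$ and the multiplier $\lambda=\zeta^{-2}\xi'_k$. The augmented Lagrangian is $f(\xi)+\langle\lambda,\xi\rangle+\frac12\|\xi\|^2$. Since $-\zeta^{k-1}+\zeta^{k-2}+\zeta^k=0$, the first block solve gives $\xi_k$ and the second gives $\xi'_k$. The new multiplier is $\lambda+\xi'_k=\zeta^{-2}\xi'_{k+1}$. The method therefore has period six and never approaches the solution $0$.

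## 5. Conclusion and Future Scope

Splitting by data and splitting by features each admit a fixed linear method that converges on all problems (1). Their combination, in the form (3), does not. One adaptive step size recovers linear convergence for every solver of positive quality.

The losses, dimension and initial memory in Theorem 1 depend on the scheme, and the losses are general convex functions rather than logistic losses. The theorem does not cover coefficients that vary with time or between blocks, or separate gradient evaluations. It rules out a guarantee for all mini-batch orders, but leaves open almost sure convergence under random reshuffling when the result of an epoch depends on the order.

## Appendix A. Proofs of Theorem 1 and Corollary 2

### A.1. A cycle of descent steps

A *formal run* satisfies the first line of (3), with arbitrary answers. Write $y_c=t_c-\rho_{i(c)}u_c$, and define

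$$P(\zeta)=B_w+A_w(\zeta I-A)^{-1}B,\qquad T(\zeta)=B_t+A_t(\zeta I-A)^{-1}B .$$

Call $\zeta$ *allowed* if $|\zeta|=1$ and $\zeta$ is not an eigenvalue of $A$. For allowed $\zeta$ and $U\in\mathbb C^K$, the memory $z^k=\zeta^k(\zeta I-A)^{-1}BU$ gives a formal run in $\mathbb C=\mathbb R^2$ with

$$(u^k,w^k,y^k)=\zeta^k(U,W,Y),\qquad W=P(\zeta)U,\qquad Y_c=(T(\zeta)U)_c-\rho_{i(c)}U_c .$$

For $a\in[0,\infty)^m$, the *gain* of $(\zeta,U,a)$ is the vector $\gamma\in\mathbb R^K$ with

$$\gamma_c=\operatorname{Re}\big[\overline{Y_c}\,(U_c-W_c)\big]-\frac{a_{i(c)}}2\big(|U_c|^2-|W_c|^2\big).$$

**Lemma 1** *Under the hypotheses of Theorem 1, no row of $P$ is identically zero, and some finite sum of gains has all entries positive.*

**Proof.** *Step 1: consequences of convergence.* On the loss $\frac12\|w-q_i\|^2$, a visit returns $(t+q_i)/(1+\rho_i)$, and the coordinates do not interact. Consider one coordinate and, more generally, the answers

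$$u_c^k=(t_c^k+e_c^k)/(1+\rho_{i(c)})$$

for an input sequence $e^k\in\mathbb R^K$. This relation says that $y=u-e$.

Let $\mathcal U(\zeta)$ and $\mathcal W(\zeta)$ be the transfer matrices from $e$ to $u$ and to $w$. They are real rational matrices. After an impulse in $e$, the system follows a run on the problem with all $q_i=0$, so the impulse responses tend to zero. Hence $\mathcal U$ and $\mathcal W$ have no poles in $\Omega=\{|\zeta|\ge1\}\cup\{\infty\}$.

For $q\in\mathbb R^m$, write $q$ also for the vector $(q_{i(c)})_c\in\mathbb R^K$. Convergence under a constant input gives

$$\mathcal U(1)q=\mathcal W(1)q=\frac{\sum_iq_i}{m(1+C)}\,\mathbf 1 .\tag{6}$$

For all but finitely many $\zeta$, the choice $U=\mathcal U(\zeta)e$ has $W=\mathcal W(\zeta)e$ and $Y=U-e$. In particular $\mathcal W=P\,\mathcal U$, so by (6) no row of $P$ is zero.

*Step 2: separation.* The finite sums of gains form a convex cone. Suppose it misses the open positive orthant. Then there is a nonzero $\pi\in[0,\infty)^K$ with $\sum_c\pi_c\gamma_c\le0$ for every gain. Taking $a=0$, and then letting one $a_i$ tend to infinity, gives

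$$\sum_c\pi_c\operatorname{Re}\big[\overline{Y_c}(U_c-W_c)\big]\le0,\qquad\sum_{c:\,i(c)=i}\pi_c\big(|U_c|^2-|W_c|^2\big)\ge0\quad\text{for each }i.\tag{7}$$

Put $H=\mathcal U-\mathcal W$ and $\Pi=\operatorname{diag}(\pi)$. Use $e=U-Y$ and the identity

$$2\operatorname{Re}\big[\overline{U_c}(U_c-W_c)\big]=|U_c|^2-|W_c|^2+|U_c-W_c|^2 .$$

By (7) and continuity, for all $|\zeta|=1$ and $e\in\mathbb C^K$,

$$\operatorname{Re}\,e^*\Pi H(\zeta)e\ \ge\ \tfrac12\sum_c\pi_c\,|(H(\zeta)e)_c|^2 .\tag{8}$$

The left side is harmonic in $\zeta$, so it is nonnegative on all of $\Omega$.

*Step 3: a double zero.* Since $m\ge2$, there is $q\in\mathbb R^m$ with $\sum_iq_i=0$ and all $q_i\ne0$. By (6), $\mathcal U(1)q=\mathcal W(1)q=0$. Set $U'=\mathcal U'(1)q$ and $W'=\mathcal W'(1)q$.

For real $\epsilon$, apply the second inequality of (7) with

$$e=(1+C)\mathbf 1+\epsilon q/(\zeta-1),$$

and let $\zeta\to1$ along the unit circle. This gives

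$$\sum_{c:\,i(c)=i}\pi_c\big[(1+\epsilon U'_c)^2-(1+\epsilon W'_c)^2\big]\ge0\qquad\text{for all }\epsilon\in\mathbb R .$$

The term linear in $\epsilon$ must vanish. So $\sum_{c:\,i(c)=i}\pi_c(U'_c-W'_c)=0$ for each $i$. Multiplying by $q_i$ and summing shows that $\phi(\zeta)=q^{\mathsf T}\Pi H(\zeta)q$ satisfies $\phi(1)=\phi'(1)=0$.

*Step 4: contradiction.* Harnack's inequality for $\operatorname{Re}\phi\ge0$ gives $\phi(r)\ge\frac{r-1}{r+1}\phi(\infty)$ for real $r>1$. The double zero forces $\phi(\infty)=0$. By the mean value property, $\operatorname{Re}\phi$ vanishes on the circle. By (8), $\Pi Hq$ vanishes there, and hence identically.

Let $M=\Pi H(\infty)$. Then $Mq=0$ and $M+M^{\mathsf T}\succeq0$. If $\pi_{c'}=0$, row $c'$ of $M$ is zero, and positive semidefiniteness forces column $c'$ to be zero too. Moreover, $H(\infty)$ is lower triangular with diagonal entries $1/(1+\rho_{i(c)})$. For the first $c$ with $\pi_c>0$, it follows that

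$$(Mq)_c=\frac{\pi_c\,q_{i(c)}}{1+\rho_{i(c)}}\ne0,$$

a contradiction. ∎

### A.2. Repeated visits

Two visits with the same mini-batch, start and tilt must have the same answer, which a formal run need not respect. Such repetitions are removed first.

An *alignment* on a finite set $S$ is an equivalence relation on $S\times\mathbb Z$ that is invariant under $k\mapsto k+1$ and never relates $(\nu,k)$ to $(\nu,k')$ for $k\ne k'$. Its classes are finite. A family $(x_\nu^k)$ *respects* the alignment if it is constant on classes.

For $\zeta\neq0$, let $\mathcal S(\zeta)$ be the space of $X\in\mathbb C^S$ for which $(\zeta^kX_\nu)$ respects the alignment. For a class $J$, let $X^J$ have the entry $\zeta^{-k}$ at $\nu$ if $(\nu,k)\in J$, and zero elsewhere. Taking one class from each family of shifts gives a basis $\{X^J\}$ of $\mathcal S(\zeta)$.

A scheme is *redundant* if there is an alignment on $\{1,\dots,K\}$ such that:

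- some class has more than one element;
- only visits to the same mini-batch are related;
- $P(\zeta)$ and $T(\zeta)$ map $\mathcal S(\zeta)$ into itself for all but finitely many $\zeta$.

**Lemma 2** *For a redundant scheme there is a scheme with fewer visits per epoch and the following property. On any problem, each of its runs is, after finitely many epochs, a run of the original scheme with repeated visits omitted.*

**Proof.** The vector $X^J$ is the transform $\sum_ku^k\zeta^{-k}$ of the answers that equal $1$ on $J$ and $0$ elsewhere. Expand $PX^J$ and $TX^J$ in powers of $\zeta^{-1}$. The invariance says that the starts and tilts produced by these answers, from zero memory, respect the alignment. By linearity and causality, the same holds in every formal run that vanishes before some time and whose answers respect the alignment.

The new scheme performs only the earliest visit of each class, stores the answer, and copies it at the other visits of the class. This takes finitely many extra memory vectors. Restrict its memory to the invariant subspace that formal runs can reach from zero. In a basis of that subspace, the scheme has the form (3).

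Each run of the new scheme is then the tail of a formal run of the kind above. After finitely many epochs, the earliest visit of every current class has been answered by (2). The other visits of the class have the same mini-batch, start and tilt, so the copied answers are correct. ∎

### A.3. Realization by exact sweeps

**Lemma 3** *Let $\ell_j$ be finitely many affine functions and $\xi_j$ points such that $\ell_j(\xi_j)>\ell_{j'}(\xi_j)$ for all $j'\ne j$. Then some strongly convex $C^\infty$ function $f$ with a Lipschitz gradient has $\nabla f(\xi_j)=\nabla\ell_j$ for all $j$.*

**Proof.** Subtract from $\ell_j$ the linearization of $\frac\mu2\|\cdot\|^2$ at $\xi_j$. For small $\mu>0$, the strict inequalities persist. Convolve the maximum of the new functions with a smooth probability density supported in a small ball around zero. The result is convex, has a bounded Hessian, and has the gradient of the $j$th function near $\xi_j$. Add back $\frac\mu2\|\cdot\|^2$. ∎

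**Lemma 4** *Let $s\ge2$ and $m\ge1$. Suppose the scheme is not redundant, no row of $P$ is identically zero, and some finite sum of gains has all entries positive. Then there are strongly convex $C^\infty$ losses with Lipschitz gradients and a periodic run in which $u_c^k\ne w_c^k$ at every visit.*

**Proof.** Call the first block of the pattern block 1, and any other block block 2. In each remaining block, give every loss the separate term $\frac12\|\cdot\|^2$ and set the memory to zero. These blocks then stay zero.

An immediate repetition of a solve changes nothing. So the pattern reduces to $1,2,1,2,\dots$, with $b\ge1$ solves of block 2 and possibly a final solve of block 1. A periodic formal run will be chosen in each block, and the losses will then be fitted to it.

*Step 1: descent in block 2.* Let $(\zeta_j,U_j,a_j)$ be the triples whose gains have a positive sum. By continuity, take all $a_{j,i}>0$. Give each triple one complex coordinate of block 2, and put $g_i(x)=\frac12\sum_ja_{j,i}|x_j|^2$. Every visit of the resulting formal run satisfies

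$$g_i(u)-g_i(w)<\langle t-\rho_iu,\ u-w\rangle,\tag{9}$$

and neither side depends on the epoch.

Define the intermediate values of block 2 by

$$x_{c,r}=w_c+r\epsilon(u_c-w_c)\quad(0\le r<b),\qquad x_{c,b}=u_c .$$

For small $\epsilon\in(0,1/b)$, each step from $x=x_{c,r}$ to $x^+=x_{c,r+1}$ satisfies

$$g_i(x^+)-g_i(x)<\langle t-\rho_ix^+,\ x^+-x\rangle .\tag{10}$$

For the last step, (10) tends to (9) as $\epsilon\to0$. For the other steps, after division by $\epsilon$, it tends to

$$\langle\nabla g_i(w),u-w\rangle<\langle t-\rho_iw,u-w\rangle,$$

which follows from (9) and convexity.

*Step 2: solves that see the same block 2.* A *node* $\nu=(c,r)$ is the solve of block 1 made while block 2 equals $x_{c,r}$. The value $r=b$ occurs only if the pattern ends with block 1. An *event* is a pair $\alpha=(\nu,k)$.

Let $F_\nu(\zeta)$ be the rational row vector that maps $U$ to the amplitude of $x_{c,r}$. It is nonzero: for $r=0$ it is a row of $P$, and for $r\ge1$ it involves the current answer. Relate $(\nu,k)$ and $(\nu',k')$ if they belong to the same mini-batch and $\zeta^kF_\nu\equiv\zeta^{k'}F_{\nu'}$. This is an alignment, and its classes are called *clusters*.

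For $r\ge1$, the latest answer on which $x^k_{c,r}$ depends is $u_c^k$. Its coefficient is $r\epsilon$ if $r<b$, and $1$ if $r=b$. Each of the $K$ starts also has a latest nonzero coefficient. Fix $\epsilon$ so that the numbers $r\epsilon$, $0<r<b$, differ from these $K$ coefficients. Then:

(a) a cluster contains at most one event with $r\ge1$;

(b) an event with $0<r<b$ is alone in its cluster.

Take a large prime $n$ and move each $\zeta_j$ to a nearby allowed $n$th root of unity. For every allowed $n$th root and every $c$, add a coordinate with that frequency, with $U$ a small multiple of the $c$th unit vector, and with $a=\mathbf 1$. The finitely many strict inequalities (10) persist, and the formal run now has period $n$.

Suppose $x_\nu^k=x_{\nu'}^{k'}$ for two events of one mini-batch. Choose $d\equiv k'-k\pmod n$ with $|d|\le n/2$. By the added coordinates, $F_\nu-\zeta^dF_{\nu'}$ has $n-O(1)$ zeros. Unless it is identically zero, it has at most $n/2+O(1)$. So for large $n$:

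(c) two events of one mini-batch see the same block 2 only if they lie in one cluster, modulo $n$.

*Step 3: labels in block 1.* Let $v_\alpha$ denote the result of event $\alpha$. Let $y_\alpha=t-\rho_iv_\alpha$, where $t$ is now block 1 of the tilt. Block 1 of an answer is the result of the last node of the visit. So at a frequency $\zeta$, the amplitudes satisfy $y=Z(\zeta)v$ for a square rational matrix $Z$ indexed by the nodes.

Only finitely many alignments refine the clusters. For each of them, $Z(\zeta)\mathcal S(\zeta)\subseteq\mathcal S(\zeta)$ is a system of rational equations. It holds either identically or at only finitely many $\zeta$. These finite sets do not depend on $n$. Since $n$ is large, there is an allowed $n$th root $\zeta\ne1$ outside all of them. Every coordinate of block 1 will have this frequency.

Let $\mathcal E$ be an alignment refining the clusters. A *labeling* for $\mathcal E$ is such a formal run in block 1, together with real numbers $\psi_\alpha$ that depend only on the node, with two properties. First, $(v,y,\psi)$ respects $\mathcal E$. Second,

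$$\psi_{\alpha'}>\psi_\alpha+\langle y_\alpha,\ v_{\alpha'}-v_\alpha\rangle\tag{11}$$

whenever $\alpha$ and $\alpha'$ lie in one cluster but in different classes of $\mathcal E$. The zero labeling works when $\mathcal E$ consists of the clusters themselves. Choose an $\mathcal E$ that has a labeling, while no strict refinement of it does.

*The space $\mathcal S(\zeta)$ of this $\mathcal E$ is invariant under $Z(\zeta)$.* Take $\mu>0$ that is not an eigenvalue of $Z(\zeta)$, and a small $X\in\mathcal S(\zeta)$. Append the coordinate

$$v'=\mu\,(\mu I-Z(\zeta))^{-1}X,\qquad\text{for which}\qquad y'=Z(\zeta)v'=\mu(v'-X),$$

and add $\frac\mu2|v'_\nu-X_\nu|^2$ to $\psi_\nu$. The existing inequalities (11) persist because $X$ is small. Within a class, the old terms agree, and the new terms are values and gradients of one strictly convex quadratic. So this is a labeling for the alignment obtained by splitting each class according to the value of the new coordinate. By the choice of $\mathcal E$, nothing splits, so $v'\in\mathcal S(\zeta)$. Thus $(\mu I-Z(\zeta))^{-1}$ maps $\mathcal S(\zeta)$ onto itself, which proves the invariance. By the choice of $\zeta$, the invariance holds identically in the frequency.

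*No class of $\mathcal E$ contains two events with $r=0$.* Otherwise, restrict $\mathcal E$ to these events to get a nontrivial alignment of the visits. The starts respect it, by the definition of clusters.

Any answers respecting this alignment extend to node values respecting $\mathcal E$. This is immediate if each visit has only one node. Otherwise the last nodes have $r\ge1$, and it follows from (a). By the invariance, and since $\rho_i$ is constant on clusters, the tilts $y+\rho_iv$ then respect the alignment too. So the scheme would be redundant.

Together with (b), this gives:

(d) each class of $\mathcal E$ contains at most one event that is followed by a solve of block 2.

Finally, append a small multiple of each basis vector $X^J$ as a new coordinate. By the invariance, the result is still a labeling. Up to the small factor, this coordinate equals $\zeta^k$ on the class $J$ shifted by $k$, and is zero at all other events. The $n$ numbers $\zeta^k$ are distinct points of the unit circle. Counting events modulo $n$ from now on, it follows that:

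(e) for each event $\alpha$, some vector $h_\alpha$ satisfies $\langle h_\alpha,v_{\alpha'}-v_\alpha\rangle<0$ for all $\alpha'$ outside the class of $\alpha$.

*Step 4: the losses.* Scale the formal run in block 1 by $\eta>0$. For each event $\alpha$ of mini-batch $i$, define the point $\xi_\alpha=(\eta v_\alpha,x_\alpha)$ and the function

$$\ell_\alpha(\xi)=g_i(x_\alpha)+\eta^2\psi_\alpha+\big\langle(\eta y_\alpha,\ \nabla g_i(x_\alpha)),\ \xi-\xi_\alpha\big\rangle .$$

Events in one class give the same point and function, which are counted once.

If $\alpha$ is followed by a solve of block 2, with tilt $t$ and prescribed result $x_\alpha^+$, also define $\xi'_\alpha=(\eta v_\alpha,x_\alpha^+)$ and

$$\ell'_\alpha(\xi)=g_i(x^+_\alpha)+\sigma+\big\langle(\Lambda h_\alpha/\eta,\ t-\rho_ix^+_\alpha),\ \xi-\xi'_\alpha\big\rangle .$$

Choose $\sigma>0$ smaller than every slack in (10), then $\Lambda$ large, and then $\eta$ small. At each point other than its own, every function is strictly below the function belonging to that point. There are five cases.

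- For $\ell_\alpha$ at a point whose block 2 differs from $x_\alpha$, strict convexity of $g_i$ gives a fixed margin, and the terms from block 1 are $O(\eta^2)$.
- For $\ell_\alpha$ at a point $\xi'_{\alpha'}$ with $x^+_{\alpha'}=x_\alpha$, the margin is $\sigma-O(\eta^2)$.
- For $\ell_\alpha$ at another point $\xi_{\alpha'}$ with $x_{\alpha'}=x_\alpha$, use (c) and (11).
- For $\ell'_\alpha$ at a point from another class, use (e) and the size of $\Lambda$.
- For $\ell'_\alpha$ within its own class, the only other point is $\xi_\alpha$, by (d). There the inequality follows from (10) and the choices of $\sigma$ and $\eta$.

Lemma 3 now gives a loss $f_i$. Its partial gradient in block 1 at $\xi_\alpha$ is $\eta y_\alpha$, and its partial gradient in block 2 at $\xi'_\alpha$ is $t-\rho_ix_\alpha^+$. These are exactly the optimality conditions of the prescribed solves of (2). Each solve has a unique solution, so the periodic formal run is a true run. By (10), $x^+\ne x$ at every step, and hence $u\neq w$ at every visit. ∎

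### A.4. Completion of the proofs

**Proof of Theorem 1.** Use induction on $K$. If the scheme is not redundant, apply Lemmas 1 and 4.

If it is redundant, the smaller scheme of Lemma 2 also converges on the stated quadratics. By induction, it has a periodic run in which every answer differs from its start. By Lemma 2, this gives such a run of the original scheme. ∎

**Proof of Corollary 2.** ADMM on (5) has the form (3) with $m=K=1$ and the pattern $(1,2)$. The start is the preceding answer, the tilt is $-\lambda$, and $\lambda^{k+1}=\lambda^k+\tau\rho u^k$. Hence

$$P(\zeta)=1/\zeta,\qquad T(\zeta)=-\tau\rho/(\zeta-1).$$

A scheme with $K=1$ is not redundant. The gain at $U=1$ equals $\rho(\tau-1+\operatorname{Re}\zeta)$, which is positive for allowed $\zeta$ near $1$. Lemma 4 applies. ∎

## Appendix B. Proof of Theorem 3

**The potential.** Write $u=(u_i)$, $\lambda=(\lambda_i)$ and $r=(r_i)$. The algorithm preserves $\sum_i\lambda_i=0$. On this subspace, define

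$$\mathcal L(u,\lambda)=\sum_i\big(\varphi_i(u_i)-\langle\lambda_i,u_i\rangle\big),\qquad d(\lambda)=\min_u\mathcal L(u,\lambda).$$

The function $d$ is $1/L$-strongly concave with a $1/C$-Lipschitz gradient, and its maximum is $d^*=mF(w^*)$. Its gradient is $-\hat r$, where $\hat r$ is the minimizer $\hat u$ of $\mathcal L(\cdot,\lambda)$ with its mean subtracted.

At the beginning of an epoch, put

$$G=\mathcal L(u,\lambda)-d(\lambda),\qquad D=d^*-d(\lambda),\qquad\Phi=G+D .$$

Let $u^*=(w^*,\dots,w^*)$, so that $\mathcal L(u^*,\lambda)=d^*$. Strong convexity gives $\|u-\hat u\|^2\le2G/C$ and $\|u^*-\hat u\|^2\le2D/C$. Hence $\frac C4\|u-u^*\|^2\le\Phi$, and it suffices to bound $\Phi$.

Let $\delta=\sum_i\delta_i$, and let $G'$ be the value of $G$ after the solver calls. Then

$$\theta G\le\delta\le G-G',\qquad\|r-\hat r\|^2\le\frac{2G'}C,\qquad\frac C2\|\hat r\|^2\le D\le\frac L2\|\hat r\|^2 .\tag{12}$$

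These give $\frac C4\|r\|^2\le G'+D$ and $D\le L\|r\|^2+2\kappa G$. Therefore

$$R\le\Phi\le\frac{4\kappa}\theta R\le N_*^2R .\tag{13}$$

**One epoch.** If $\Phi_1=0$, the iterates never change. Otherwise the test in step 3 succeeds in the first epoch, so every dual step $\beta=C/N$ is at most $C/4$.

The dual step raises $\mathcal L$ by $\beta\|r\|^2$ and raises $d$ by at least $\beta\langle\hat r,r\rangle-\beta^2\|r\|^2/(2C)$. So it changes $\Phi=\mathcal L-2d+d^*$ by at most

$$\beta\|r-\hat r\|^2-\beta\|\hat r\|^2+\frac{\beta^2}C\|r\|^2\le\frac{3\beta}2\|r-\hat r\|^2-\frac\beta2\|\hat r\|^2 .$$

With (12), this yields

$$\Phi_{k+1}\le\Phi_k-\Big(\theta-\frac3N\Big)G-\frac D{N\kappa}.$$

Thus $\Phi_{k+1}\le2\Phi_k$ always, and $\Phi_{k+1}\le(1-N^{-2})\Phi_k$ when $N\ge N_*$.

**The switching rule.** Suppose a doubling produces $N\ge N_*$. Then $E=N^2R\ge\Phi$ by (13). From then on, $\Phi$ contracts at least as fast as $E$, so $R\le\Phi\le E$ and no further doubling occurs. Hence $N<2N_*$ throughout, and at most $\log_2N_*$ doublings occur after the first epoch.

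Let $E_k$ be the value of $E$ after step 3 of epoch $k$. By (13), $\Phi_k\le N_*^2E_k$ and $E_1\le16\Phi_1$. Put $\omega=1-1/(4N_*^2)$, so that $\omega\ge63/64$. Without a doubling, $E_k\le\omega E_{k-1}$. With a doubling in an epoch $k\ge2$,

$$E_k\le4N_*^2\Phi_k\le8N_*^2\Phi_{k-1}\le8N_*^4E_{k-1}\le9N_*^4\,\omega E_{k-1}.$$

Multiplying these bounds proves the theorem. ∎

**Quality of an exact sweep.** Each exact block step lowers $Q$ by at least $\frac C2$ times its squared length. So $\delta=\frac C2\|u-w\|^2$ satisfies the right inequality of (4).

The partial gradient of $Q$ in block $j$ vanishes at an intermediate point within distance $\|u-w\|$ of $w$. Hence $\|\nabla Q(w)\|^2\le sL^2\|u-w\|^2$, and

$$Q(w)-\min Q\le\frac{\|\nabla Q(w)\|^2}{2C}\le s\kappa^2\delta .$$

So (4) holds with $\theta=1/(s\kappa^2)$. ∎
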